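# The Exact Worst-Case Gain of a Minimum Precision Level in Large Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals who benefit from a population estimate may still add noise to their data to protect their privacy. Chessa, Grossklags and Loiseau showed that an analyst can reduce the equilibrium variance by requiring a minimum precision from those who take part. With many identical agents and privacy costs of degree $k$, the variance falls by a factor $k^{1/(k+1)}$. For heterogeneous agents, they proved that some improvement remains and conjectured which level is best.

We determine how much improvement remains. We consider large populations whose privacy costs are multiples of one convex function, of order $\lambda^k$ near zero, and differ by a factor of at most $H$. For every $H$ and $k\ge2$, we obtain the exact worst-case gain of the best common level. It is a power of the probability that a Poisson process has a long gap. For quadratic costs, it is 26% at $H=1$, 5.7% at $H=2$ and 0.22% at $H=10$. The conjectured level can miss the entire available gain.

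We also show that no common menu of precisions guarantees more than $(1+(k-1)H^{-k/(k-1)})^{1/(k+1)}$. If the analyst holds a fixed positive amount of prior information, this bound extends to menus of independent lotteries, and an explicit subsampling rule attains it.

## I. Introduction

### A. Background

A published estimate benefits people whether or not they supplied data, while the privacy loss falls on contributors. Ioannidis and Loiseau [1] modeled this conflict as a game in which each agent chooses the precision of her report.

Chessa, Grossklags and Loiseau [2], [3] proposed a remedy that needs no payments. The analyst announces a level $\eta$, and each agent either reports with precision at least $\eta$ or abstains. Suppose that all agents have privacy cost $c\lambda^k$ and that the estimation cost is the variance. In a large population, the best level then divides the variance by about $k^{1/(k+1)}$, which is $1.26$ for $k=2$.

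For agents with different privacy costs, Theorem 6 of [3] establishes a strict improvement but does not bound its size. The level used there, $\eta^*(N)$, leaves the most privacy-concerned agent just willing to participate. It is conjectured to be optimal.

### B. Problem Statement and Approach

We ask how far that theorem can be strengthened. If privacy costs differ by a factor of at most $H$, what improvement can the analyst count on? Could a richer offer than a single level do much better?

The difficulty is that a common level raises some contributions, drives other agents away, and leaves the rest unconstrained. We reduce the equilibrium analysis for large populations to a zero-sum game between the analyst and an adversary who chooses the distribution of costs. We then exhibit optimal strategies for both sides.

### C. Contributions

The *gain* is the ratio of the equilibrium variance without intervention to the equilibrium variance with it. Our main results concern pure equilibria as $n\to\infty$. They assume proportional privacy costs of order $\lambda^k$ at zero, and a smooth convex estimation cost with positive slope at zero. This includes the monomial model of [3].

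First, we compute the worst-case gain of the best minimum precision level for every $k\ge2$ and $H\ge1$ (Theorem 2). It equals $k^{1/(k+1)}$ at $H=1$, and its excess over $1$ decays like $H^{-k/(k-1)}$.

Second, we show that retaining every agent can be a costly choice. For $H\ge k$, there are populations on which it yields no asymptotic improvement, while a higher level yields the full factor $k^{1/(k+1)}$ (Proposition 1). Hence $\eta^*(N)$ is not the best level in general.

Third, we bound the worst-case gain of every common menu by

$$\big(1+(k-1)H^{-k/(k-1)}\big)^{1/(k+1)}.$$

With positive prior precision, the bound covers independent lotteries and is attained (Theorem 3). Both worst-case upper bounds hold even if the analyst knows every agent's cost, chooses whom to invite, and selects the equilibrium.

Finally, we treat identical agents whose number is uncertain. We also give an explicit population of $n$ agents, with widely dispersed monomial costs, on which the improvement from any level is exponentially small in $n$.

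### D. Roadmap

Section II discusses earlier work and Section III sets up the model. Sections IV and V treat minimum precision levels and general menus. Section VI contains two extensions, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

The closest work is [3], whose homogeneous constant is the case $H=1$ of both our formulas. Later studies of this family of games examine the choice of estimator [4] and the rate at which the equilibrium error vanishes [5]. They do not quantify the effect of a minimum precision level. Bassily et al. [6] show that a centrally chosen privacy level is efficient up to constant factors when non-contributors are denied the estimate. Here, as in [3], everybody receives the estimate.

Restricting an agent's actions without payments is the subject of delegation theory [7], [8], including versions with lotteries [9] and with a veto [10]. That literature mainly characterizes optimal offers for a given distribution of types, and it includes conditions under which no restriction helps [10]. We borrow its description of a menu by a convex indirect utility lying below the unrestricted one; see [11]. Our contribution is the exact worst case over distributions, together with its transfer to the equilibria of the estimation game.

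Our equalizing strategies are related to pricing when only a range of values is known, where the ratio $1+\ln H$ arises [12]. For $H\le k$, the game behind Theorem 2 reduces to that pricing problem. For larger $H$, some agents voluntarily exceed the required level, and the equalization condition becomes a renewal equation. The gap distribution that solves it is classical [13].

## III. The Model

### A. The Precision and the Analyst's Estimation

Each agent $i\in N=\{1,\dots,n\}$ supplies an independent, unbiased observation of an unknown mean, with precision (inverse variance) $\lambda_i\in[0,1]$. We normalize the inherent noise variance to $1$, and $\lambda_i=0$ means abstention. The generalized least squares estimate has variance

$$\sigma_M^2=\frac1{\rho+\sum_i\lambda_i}.$$

The constant $\rho\ge0$ is the precision of any information that the analyst already holds. The model of [3] has $\rho=0$.

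### B. The Estimation Game $\Gamma$

The agents move simultaneously, with complete information. Agent $i$ minimizes

$$J_i=\frac{c(\lambda_i)}{t_i}+F(\sigma_M^2),$$

where $t_i\in[1,H]$ is her *tolerance* for disclosure and $F(\infty)=\infty$. We call $(t_1,\dots,t_n)$ a *population* and $H$ the *dispersion*.

**Assumption 1.** The function $c$ is strictly convex and continuously differentiable, and $c(\lambda)/\lambda^k\to a$ as $\lambda\to0$, for some $a>0$ and $k\ge2$.

**Assumption 2.** The function $F:[0,\infty)\to\mathbb R_+$ is convex and continuously differentiable, with $F'(0)>0$.

These assumptions hold throughout, and $c$, $F$ and $\rho$ do not depend on $n$. In the monomial model $J_i=c_i\lambda_i^k+\sigma_M^2$ of [3], we have $H=\max_i c_i/\min_i c_i$. Any cost function admitted in [3] with $c''(0)>0$ falls under the case $k=2$.

The game $\Gamma$ has a strictly convex potential and a unique equilibrium. We denote its variance by $V_0$, and write

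$$p=\frac1{k-1},\qquad \alpha=\frac k{k-1},\qquad \ell=\left(\frac{F'(0)}{akn^2}\right)^{1/(k+1)}.$$

The quantity $\ell$ is the scale of individual precisions at equilibrium.

### C. The Modified Estimation Game

A *menu* is a compact set of probability distributions on $[0,1]$ that includes abstention. The analyst invites a set $S\subseteq N$ and offers all its members the same menu. Each picks an option to minimize her expected cost, and the precisions are then drawn independently. Uninvited agents contribute nothing.

A menu is *deterministic* if each option is a single precision. The minimum precision level $\eta$ is the deterministic menu $\{0\}\cup[\eta,1]$.

**We allow lotteries only when $\rho>0$.** This keeps the estimation cost bounded when no data is drawn. All statements about deterministic menus also hold for $\rho=0$.

Equilibrium means pure Nash equilibrium. One always exists, since the expected potential attains its minimum. The *gain* of an equilibrium is $V_0/\mathbb E[\sigma_M^2]$.

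**Definition 1.** A class of menus has *guarantee* $\gamma$ at dispersion $H$ if, for every $\varepsilon>0$ and all large $n$:

- *(a)* for every population, some menu in the class, offered to all agents, has gain at least $\gamma-\varepsilon$ at every equilibrium;
- *(b)* for some population, no invited set, menu in the class and equilibrium has gain above $\gamma+\varepsilon$.

## IV. The Minimum Precision Level

### A. The Best Level for a Given Population

We first identify what a level can achieve when the distribution of tolerances is fixed.

**Theorem 1.** *Suppose that the empirical distribution of the tolerances converges weakly to $P$. The supremum of the gain over invited sets, levels and equilibria converges to*

$$\left(\sup_{m>0}\frac{\int_{t\ge m}\max(t,km)^p\,dP(t)}{\int t^p\,dP(t)}\right)^{\frac{k-1}{k+1}}.$$

*This value can be approached with $S=N$ and at every equilibrium.*

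The parameter $m$ is the participation threshold. Agents with $t<m$ abstain, those with $m\le t\le km$ supply the required minimum, and the others supply more. The level $\eta^*(N)$ places the threshold at the lowest tolerance. A single agent can make that choice ineffective.

**Proposition 1.** *Consider the population $(1,H,\dots,H)$. Under any level, an equilibrium in which all $n$ agents contribute has gain at most*

$$\max(1,k/H)^{1/(k+1)}+o(1).$$

*A suitable level has gain $k^{1/(k+1)}-o(1)$ at every equilibrium.*

Thus the conjecture that $\eta^*(N)$ gives the largest improvement, read as a statement about all levels, fails for every $H>1$. For $H\ge k$, that level asymptotically loses the whole improvement. The proposition does not address the narrower question of which level is best among those that retain everybody.

### B. The Exact Guarantee

Put $y_j=p\ln(H/k^j)$ and, with $0^0=1$, define

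$$u_k(H)=\sum_{j=0}^{\lfloor\log_kH\rfloor}(-1)^j\,k^{-p(j+1)}\left(\frac{y_j^{\,j}}{j!}+\frac{y_j^{\,j+1}}{(j+1)!}\right).\tag{1}$$

This is the probability that a Poisson process of rate $p$ on $[0,\ln(kH)]$ leaves an empty open interval of length $\ln k$. The main result of this section is the following.

**Theorem 2.** *For every $H\ge1$, minimum precision levels have guarantee*

$$\gamma_{\rm level}(H)=u_k(H)^{-\frac{k-1}{k+1}}.$$

The Poisson process supplies the optimal strategies of both sides. On a logarithmic scale of tolerances, place the threshold at the start of the first gap longer than $\ln k$, conditioned on this threshold being at most $H$. This random threshold multiplies the expected contribution of every type by the same factor. Its mirror image, suitably reweighted, is a population on which all thresholds in $[1,H]$ perform equally.

**Proposition 2.** *As $H\to\infty$,*

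$$\gamma_{\rm level}(H)-1\sim\kappa_k\,\frac{k-1}{k+1}\,H^{-\alpha},\qquad \kappa_k=\frac{(k-1)^2\,k^{-\alpha}}{k\ln k-k+1}.$$

## V. General Menus

### A. The Optimal Guarantee

The analyst might hope to escape this decay by offering several tiers of precision, or by randomizing. We now determine how much such offers can add. Let

$$G=\big(1+(k-1)H^{-\alpha}\big)^p.$$

The *sampling menu* consists of abstention and one option for each $t\in[1,H]$. Under option $t$, the agent discloses with probability $\pi(t)$, at a precision proportional to $z(t)$, and otherwise discloses nothing. Here

$$z(t)=\big(t+(k-1)t^{-p}\big)^p,\qquad \pi(t)=\frac{G}{\big(1+(k-1)t^{-\alpha}\big)^p}.\tag{2}$$

Both functions are increasing, and $\pi(H)=1$.

**Theorem 3.** *Let $H\ge1$ and*

$$\gamma_{\rm menu}(H)=\big(1+(k-1)H^{-\alpha}\big)^{\frac1{k+1}}.$$

- *(i) There is a sequence of populations on which every invited set, menu and equilibrium has gain at most $\gamma_{\rm menu}(H)+o(1)$.*
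- *(ii) If $\rho>0$, the class of all menus has guarantee $\gamma_{\rm menu}(H)$, and suitably scaled sampling menus attain it.*

Subsampling makes the low-precision options less attractive to tolerant agents, while leaving them acceptable to reluctant ones. In the limit, every type raises her expected precision by the same factor. The menu depends on the population only through $H$ and a scale, which is determined by $n$ and the average of the $t_i^p$.

### B. The Special Case with Quadratic Privacy Costs

For $k=2$, the formulas become

$$\gamma_{\rm menu}(H)=\left(1+\frac1{H^2}\right)^{1/3},\qquad \gamma_{\rm level}(H)=\left(\frac2{1+\ln H}\right)^{1/3}\quad(\text{the latter for }H\le2).$$

The table lists the worst-case improvement, that is, the gain minus one.

| $H$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Level retaining everybody (upper bound) | 26.0% | 10.1% | 0 | 0 | 0 | 0 |
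| Best level | 26.0% | 12.5% | 5.7% | 2.5% | 0.88% | 0.22% |
| Best menu ($\rho>0$) | 26.0% | 13.0% | 7.7% | 3.6% | 1.32% | 0.33% |

As $H\to\infty$, a single level secures a fraction $\kappa_2=1/(8\ln2-4)\approx0.647$ of the improvement that the best menu guarantees. The order of decay is therefore caused by making one common offer, and a more elaborate menu changes only the constant.

## VI. Extensions of the Model

### A. An Uncertain Number of Agents

The optimal homogeneous level of [3] depends on the number of agents. Uncertainty about this number has the same effect as heterogeneity.

**Theorem 4.** *Let $\rho>0$ and $R\ge1$, and let all tolerances equal $1$. Suppose that one menu must serve every population size in $[n,Rn]$. As $n\to\infty$, the largest gain attainable simultaneously for all these sizes converges to*

$$\big(1+(k-1)R^{-2k/(k+1)}\big)^{\frac1{k+1}},$$

*whether the best or the worst equilibrium is selected.*

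For quadratic costs, knowing the size only within a factor of two lowers the assured improvement from 26.0% to 11.8%.

### B. Unbounded Dispersion

If the dispersion may grow with $n$, the strict improvement proved in [3] can be exponentially small. The next statement involves no limit.

**Theorem 5.** *Let $\rho=0$, $k\ge2$ and $n\ge14$. There are costs $J_i=c_i\lambda_i^k+\sigma_M^2$ for which every invited set, level and equilibrium has gain at most*

$$\frac1{1-(20/21)^n}.$$

*On the same population, assigning each agent her own minimum level yields an equilibrium with gain $k^{1/(k+1)}$.*

## VII. Concluding Remarks

For large populations with proportional privacy costs, we have turned the qualitative improvement theorem of [3] into an exact guarantee. The guarantee falls quickly with heterogeneity, and no common menu changes its order of decay. Choosing a level well may require letting some agents leave.

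Our bounds concern offers under which an agent's disclosure depends only on her own choice. They do not cover personalized offers or rules that link the disclosures of several agents. For deterministic menus, the worst-case gain lies between $\gamma_{\rm level}$ and $\gamma_{\rm menu}$, and we have not determined its exact value.

## Appendix

### A. The Key Renewal Theorem

We use the following form of this theorem [13]. Let $f$ be a probability density on $[0,\infty)$ with finite mean, and let $b$ be continuous on $[0,\infty)$ with compact support. If a locally bounded function $Y$ satisfies $Y=b+f*Y$, then

$$\lim_{T\to\infty}Y(T)=\frac{\int_0^\infty b(s)\,ds}{\int_0^\infty s f(s)\,ds}.$$

### B. The Large-Population Limit

Write precisions as $\lambda=\ell z$, and note that $\ell\to0$ and $n\ell\to\infty$. The scaled cost

$$C_n(z)=\frac{c(\ell z)}{ak\ell^k}$$

converges to $z^k/k$ locally uniformly. The *value function* of a menu is

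$$U_n(\tau)=\max_{\text{options}}\mathbb E[\tau z-C_n(z)],\qquad \tau\ge0.$$

At an equilibrium, let $\bar z_i$ be the expected scaled precision of agent $i$, and put

$$Z_n=\frac1n\sum_i\bar z_i,\qquad P_n=\frac1n\sum_i\delta_{t_i}.$$

To cover Theorem 4, we allow between $n$ and $Rn$ agents, so $P_n$ has mass in $[1,R]$. Elsewhere $R=1$. One-sided derivatives are denoted by $U'_-$ and $U'_+$.

**Lemma 1.** *Every sequence of populations, invited sets, menus and equilibria with $n\to\infty$ has a subsequence along which $P_n\to P$ weakly, $U_n\to U$ locally uniformly, and $Z_n\to Z<\infty$. The function $U$ is convex and satisfies*

$$0\le U(\tau)\le\tau^\alpha/\alpha.\tag{3}$$

*The gain converges to $Z/Z_0$, where $Z_0^{1+2p}=\int t^p\,dP$. Moreover:*

- *(i) if $Z>0$, then $Z\le\int U'_+(t/Z^2)\,dP$;*
- *(ii) if everybody is invited and each menu contains the sure precision $\ell z_0$ for a fixed $z_0>0$, then $Z>0$ and $Z\ge\int U'_-(t/Z^2)\,dP$.*

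*Proof.* **Step 1: compactness.** The ratio $C_n(z)/z$ is nondecreasing and tends to $z^{k-1}/k$. For bounded $\tau$ and large $n$, the quantity $\tau z-C_n(z)$ is therefore negative outside a fixed bounded interval. Hence its supremum over $z$ tends to $\tau^\alpha/\alpha$.

Each $U_n$ is convex, nondecreasing, and lies between $0$ and this supremum. The $U_n$ are thus uniformly Lipschitz on bounded intervals. We can extract limits $U$ satisfying (3), $P$, and $Z\in[0,\infty]$.

**Step 2: marginal benefits.** Suppose that $Z>0$. The expected total precision $\bar\Lambda=n\ell Z_n$ then tends to infinity. Let $\Lambda_{-i}$ be the total precision of the agents other than $i$. By supplying $\lambda$, agent $i$ lowers the expected estimation cost by

$$\int_0^\lambda\mathbb E\,\varphi(\Lambda_{-i}+y)\,dy,\qquad \varphi(s)=\frac{F'(1/(\rho+s))}{(\rho+s)^2}.$$

Uniformly in $i$ and $y\in[0,1]$, we claim that

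$$\mathbb E\,\varphi(\Lambda_{-i}+y)=(1+o(1))\,F'(0)/\bar\Lambda^2.\tag{4}$$

For deterministic menus, this follows from $|\Lambda_{-i}+y-\bar\Lambda|\le1$. For lotteries, $\Lambda_{-i}$ is a sum of independent variables in $[0,1]$, with mean within $1$ of $\bar\Lambda$. By Chernoff's inequality, any fixed relative deviation has probability $e^{-\Omega(\bar\Lambda)}$. Since $\rho>0$ makes $\varphi$ bounded, (4) follows. The same argument gives $\mathbb E[\sigma_M^2]=(1+o(1))/\bar\Lambda$.

**Step 3: best responses.** Put $\tau_i=t_i/Z_n^2$; these numbers are bounded. Multiply agent $i$'s cost by $t_i/(ak\ell^k)$. By (4) and the definition of $\ell$, there is $\varepsilon_n\to0$ such that her benefit from any option of mean $\bar z$ lies between $(1-\varepsilon_n)\tau_i\bar z$ and $(1+\varepsilon_n)\tau_i\bar z$. The option chosen by an invited agent therefore satisfies

$$(1+\varepsilon_n)\tau_i\bar z_i-\mathbb E\,C_n(z_i)\ge U_n((1-\varepsilon_n)\tau_i).\tag{5}$$

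For every $\tau\ge0$, we also have $U_n(\tau)\ge\tau\bar z_i-\mathbb E\,C_n(z_i)$. Hence

$$\big(\tau-(1+\varepsilon_n)\tau_i\big)\bar z_i\le U_n(\tau)-U_n((1-\varepsilon_n)\tau_i).$$

Taking $\tau=\tau_i+1$ bounds the $\bar z_i$ uniformly, so $Z<\infty$. Taking $\tau=\tau_i\pm\delta$ for a small fixed $\delta>0$ gives, uniformly over invited agents,

$$\frac{U(\tau_i)-U(\tau_i-\delta)}\delta-o(1)\le\bar z_i\le\frac{U(\tau_i+\delta)-U(\tau_i)}\delta+o(1).$$

The upper bound also holds for uninvited agents. Sum over $i$, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This proves (i), and the inequality in (ii) when $Z>0$.

**Step 4: positivity in (ii).** Suppose that $Z=0$, so $\bar\Lambda=o(n\ell)$. By Markov's inequality, $\Lambda_{-i}\le2\bar\Lambda$ with probability at least $1/2$. Agent $i$'s scaled expected estimation cost is thus a convex function of $z$ with slope at most $-B_n$, where

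$$B_n=\frac{(n\ell)^2}{2(\rho+2\bar\Lambda+1)^2}\to\infty.$$

If $\bar z_i\le z_0/2$, Jensen's inequality shows that switching to $z_0$ saves at least $B_nz_0/2$. The switch adds at most $C_n(z_0)=O(1)$ in privacy cost. So every $\bar z_i$ exceeds $z_0/2$ for large $n$, contradicting $Z=0$.

**Step 5: the gain.** The unrestricted game has $U(\tau)=\tau^\alpha/\alpha$, so $U'(\tau)=\tau^p$. Parts (i) and (ii) force its limit to be $Z_0$, and hence $n\ell V_0\to1/Z_0$. If $Z>0$, Step 2 shows that the gain tends to $Z/Z_0$. If $Z=0$, the gain tends to $0$, because $\mathbb E[\sigma_M^2]\ge1/(\rho+\bar\Lambda)$. ∎

For a convex function $W$, define

$$\mathcal G(W,P)=\frac{\int W'_+\,dP}{\int t^p\,dP}.$$

A *template* is either the set $\{0\}\cup[(km)^p,\infty)$ or the sampling menu (2). Its value function is $W(t)=\max\mathbb E[tz-z^k/k]$.

In the first case, we write $W_m$ for this function. The unconstrained maximizer is $z=t^p$, and the level $(km)^p$ is at least as good as abstention exactly when $t\ge m$. Hence

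$$(W_m)'_+(t)=\mathbf 1\{t\ge m\}\max(t,km)^p.\tag{6}$$

We allow $m=0$, and set $W_\infty=0$.

**Lemma 2.** *Suppose that $P_n\to P$.*

- *(i) Every positive limit point of the gain is at most $\mathcal G(W,P)^{\frac{k-1}{k+1}}$ for some convex $W$ satisfying (3). If the menus are levels, one can take $W=W_m$ with $m\in[0,\infty]$.*
- *(ii) Let a template have value function $W$ with $\mathcal G(W,P)\ge g>0$, and put $Z_1=g^{\frac{k-1}{k+1}}Z_0$. Offer it to everybody, with all precisions multiplied by $\ell Z_1^{-2p}$ and those above $1$ removed. Then every equilibrium has gain at least $g^{\frac{k-1}{k+1}}-o(1)$.*

*Proof.* Note that $1/(1+2p)=(k-1)/(k+1)$.

(i) Apply Lemma 1 and put $W(t)=Z^{2\alpha}U(t/Z^2)$. This function satisfies (3), and $W'_+(t)=Z^{2p}U'_+(t/Z^2)$. Lemma 1(i) then reads $(Z/Z_0)^{1+2p}\le\mathcal G(W,P)$.

For levels, pass to a subsequence on which $\eta/\ell$ converges in $[0,\infty]$. By Step 1, the limit $U$ is one of the functions $W_m$. Rescaling preserves this family.

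(ii) The limiting value function is $U(\tau)=Z_1^{-2\alpha}W(Z_1^2\tau)$. If some sequence of equilibria had limit $Z<Z_1$, Lemma 1(ii) and convexity would give

$$Z\ge\int U'_-(t/Z^2)\,dP\ge\int U'_+(t/Z_1^2)\,dP\ge Z_1^{-2p}gZ_0^{1+2p}=Z_1,$$

a contradiction. ∎

To verify part (a) of Definition 1, it suffices to find a suitable template for every $P$. Indeed, a sequence of populations violating (a) has a weakly convergent subsequence, to which Lemma 2(ii) applies. For part (b), it suffices to bound $\mathcal G(W,P)$ for one distribution $P$, and to take populations converging to $P$.

### C. Proof of Theorem 1

By (6), the ratio in the statement is $\mathcal G(W_m,P)$. The cases $m=0$ and $m=\infty$ do not increase its supremum. Lemma 2(i) gives the upper bound, and Lemma 2(ii), with $m$ approaching the supremum, gives the lower bound. ∎

### D. Proof of Proposition 1

Here $P=\delta_H$. The second claim follows from Lemma 2(ii) with $m=H$, since $\mathcal G(W_H,\delta_H)=k^p$.

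For the first claim, take a subsequence as in Lemma 1 on which also $\eta/\ell\to\zeta\in[0,\infty]$. We may assume $Z>0$. The agent of tolerance $1$ contributes some $z_1>0$ with $z_1\ge\eta/\ell$, and (5) gives

$$C_n(z_1)/z_1\le(1+\varepsilon_n)/Z_n^2.$$

Since $C_n(z)/z$ is nondecreasing, it follows that $\zeta\le(k/Z^2)^p$. Lemma 1(i) now gives $Z\le\max(H,k)^pZ^{-2p}$. As $Z_0^{1+2p}=H^p$, we obtain $Z/Z_0\le\max(1,k/H)^{1/(k+1)}$. ∎

### E. Proof of Theorem 2

By Lemma 2, we must show that $\min_P\sup_m\mathcal G(W_m,P)=1/u_k(H)$.

**Step 1: a change of variables.** Put

$$s=p\ln t,\qquad y=p\ln m,\qquad T=p\ln H,\qquad L=p\ln k.$$

Let $Q$ be the law of $s$ under the probability measure proportional to $t^p\,dP$. As $P$ varies, $Q$ ranges over all probability measures on $[0,T]$. By (6),

$$\mathcal G(W_m,P)=\int K(s-y)\,dQ(s),\qquad K(x)=\mathbf 1\{x\ge0\}\max(1,e^{L-x}).$$

**Step 2: an equalizing distribution.** Draw independent exponential variables of mean $1$. Let $X$ be the sum of those that precede the first one exceeding $L$. With $\nu(dx)=e^{-x}\mathbf 1_{[0,L]}(x)\,dx$, the law of $X$ is

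$$e^{-L}\sum_{j\ge0}\nu^{*j}.$$

The function $K$ is the cumulative function of the signed measure $e^L(\delta_0-\nu)$. The convolution of these two measures is $\delta_0$. Therefore

$$\mathbb E\,K(x-X)=1\quad\text{for every }x\ge0.\tag{7}$$

Let $u=\Pr(X\le T)$.

**Step 3: the analyst's strategy.** Draw $y$ from the law of $X$ conditioned on $X\le T$. The function $K$ vanishes on negative arguments, so (7) gives $\mathbb E\,K(s-y)=1/u$ for every $s\in[0,T]$. For each $Q$, some threshold therefore achieves at least $1/u$.

**Step 4: the adversary's strategy.** Let $Q$ be the law of $T-X$ conditioned on $X\le T$. For $y\in[0,T]$, (7) gives

$$\int K(s-y)\,dQ(s)=\frac{\mathbb E\,K(T-y-X)}u=\frac1u.$$

For $y>T$, the integral is zero. For $y<0$, including $y=-\infty$, it is at most its value at $y=0$, because $K$ is nonincreasing on $[0,\infty)$. Thus the value of the game is $1/u$.

**Step 5: the closed form.** The Laplace transform of $\nu$ is $(1-e^{-(1+\theta)L})/(1+\theta)$. For $\theta>1$, the transform of $T\mapsto\Pr(X\le T)$ is consequently

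$$\frac{e^{-L}(1+\theta)}{\theta\,(\theta+e^{-(1+\theta)L})}
=\sum_{j\ge0}(-1)^je^{-(j+1)L}e^{-jL\theta}\left(\theta^{-j-1}+\theta^{-j-2}\right).$$

The series converges absolutely, and $e^{-jL\theta}\theta^{-r-1}$ is the transform of $\mathbf 1\{T\ge jL\}(T-jL)^r/r!$. We invert term by term, using that both functions are right-continuous. Since $T-jL=y_j$ and $e^{-L}=k^{-p}$, this gives $u=u_k(H)$. ∎

### F. Proof of Proposition 2

Conditioning on the first exponential variable gives

$$\Pr(X>T)=(e^{-T}-e^{-L})^++\int_0^T\Pr(X>T-x)\,\nu(dx).$$

Hence $Y(T)=e^{kT}\Pr(X>T)$ satisfies $Y=b+f*Y$, where

$$b(x)=e^{kx}(e^{-x}-e^{-L})^+,\qquad f(x)=e^{(k-1)x}\mathbf 1_{[0,L]}(x).$$

As $e^{(k-1)L}=k$, the function $f$ is a probability density. Direct integration gives

$$\int b(x)\,dx=k^{-\alpha},\qquad\int xf(x)\,dx=\frac{k\ln k-k+1}{(k-1)^2}.$$

The key renewal theorem yields $Y(T)\to\kappa_k$. Since $e^{kT}=H^\alpha$, we have $1-u_k(H)\sim\kappa_kH^{-\alpha}$. Substituting into Theorem 2 completes the proof. ∎

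### G. Proof of Theorem 3

Observe that $\gamma_{\rm menu}(H)=G^{(k-1)/(k+1)}$.

**Upper bound.** Put $B=G^{k-1}H>H$. Let $P^*$ be the law of $\min(H,\xi)$, where $\xi$ is uniform on $[1,B]$. For every convex $W$ satisfying (3),

$$(B-1)\int W'_+\,dP^*=W(H)-W(1)+(B-H)W'_+(H)\le W(B)\le\frac{G^kH^\alpha}\alpha.$$

On the other hand, $(B-H)H^p=k-1$ and $\alpha(k-1)=k$, so

$$(B-1)\int t^p\,dP^*=\frac{H^\alpha-1}\alpha+k-1=\frac{G^{k-1}H^\alpha}\alpha.$$

Dividing, we obtain

$$\mathcal G(W,P^*)\le G.\tag{8}$$

Lemma 2(i), applied to populations converging to $P^*$, proves (i).

**Lower bound.** By (2), option $t$ of the sampling template has mean and cost

$$\pi(t)z(t)=Gt^p,\qquad \frac{\pi(t)z(t)^k}k=\frac{G(t^\alpha+k-1)}k.$$

Its value at $\tau$ is therefore

$$\frac{G(t^\alpha-1)}\alpha+Gt^p(\tau-t).$$

This is the tangent at $t$ to the convex function $\tau\mapsto G(\tau^\alpha-1)/\alpha$. The value function $W$ equals this function on $[1,H]$ and follows its last tangent beyond $H$. Thus

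$$W'_+(t)=Gt^p\quad\text{for all }t\in[1,H].\tag{9}$$

So $\mathcal G(W,P)=G$ for every $P$. The option $t=H$ is a sure precision, as Lemma 1(ii) requires. Lemma 2(ii) now proves (ii). ∎

### H. Proof of Theorem 4

If the number of agents divided by $n$ tends to $r\in[1,R]$, Lemma 1 applies with $P=r\delta_1$ and $Z_0(r)=r^{1/(1+2p)}$. Fix a target gain $\gamma>0$, and put

$$H=R^{2/(1+2p)},\qquad Z_1=\gamma Z_0(R),\qquad \tau_r=(\gamma Z_0(r))^{-2}.$$

Consider menus with limiting value function $U$, and the condition

$$r\,U'_+(\tau_r)\ge\gamma Z_0(r)\quad\text{for all }r\in[1,R].\tag{10}$$

Suppose that every size has an equilibrium with gain at least $\gamma$. For each $r$, a subsequence then has $Z\ge\gamma Z_0(r)$, and Lemma 1(i) gives $Z\le rU'_+(Z^{-2})\le rU'_+(\tau_r)$. So (10) is necessary.

Conversely, suppose that scaled sampling menus satisfy (10). A limit $Z<\gamma Z_0(r)$ is impossible, since Lemma 1(ii) would give

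$$Z\ge rU'_-(Z^{-2})\ge rU'_+(\tau_r)\ge\gamma Z_0(r).$$

By compactness of $[1,R]$, all equilibria at all sizes then have gain at least $\gamma-o(1)$.

Now set $W(t)=Z_1^{2\alpha}U(t/Z_1^2)$. As $r$ ranges over $[1,R]$, the point $Z_1^2\tau_r$ ranges over $[1,H]$. Condition (10) becomes

$$W'_+(t)\ge\gamma^{1+2p}\,t^p\quad\text{for all }t\in[1,H].$$

By (8), this requires $\gamma^{1+2p}\le G$. By (9), the sampling template scaled by $\ell Z_1^{-2p}$ meets it when $\gamma^{1+2p}=G$. The optimal gain is therefore $\gamma_{\rm menu}(H)$, and $H^{-\alpha}=R^{-2k/(k+1)}$. ∎

### I. Proof of Theorem 5

For $i\in\mathbb Z$, let $x_i=\frac12(20/21)^{i-1}$, and put

$$\Lambda_0=\sum_{i=1}^nx_i=\frac{21}2\big(1-(20/21)^n\big).$$

For $n\ge14$, we have $\Lambda_0\ge5$. Define $c_i$ by $kc_ix_i^{k-1}=\Lambda_0^{-2}$. The first-order conditions show that $(x_1,\dots,x_n)$ is the equilibrium of $\Gamma$.

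**Step 1: individual contributions.** Take any $S$, any $\eta$, and an equilibrium with total precision $\Lambda>\Lambda_0$. An agent with $\lambda_i>\eta$ could lower her precision slightly. Hence $kc_i\lambda_i^{k-1}\le\Lambda^{-2}$, which gives $\lambda_i<x_i$. Thus $\lambda_i\le\max(\eta,x_i)$ for all $i$, and in particular $\eta>0$.

A contributor could also abstain. Since $\lambda_i\le1\le\Lambda/5$, this gives

$$c_i\lambda_i^k\le\frac{\lambda_i}{\Lambda(\Lambda-\lambda_i)}\le\frac{5\lambda_i}{4\Lambda_0^2}.$$

Therefore $\eta\le\lambda_i\le(5k/4)^px_i\le\frac52x_i$. Every contributor has $x_i\ge2\eta/5$, and so $x_1\ge2\eta/5$.

**Step 2: the total.** Since $\sum_{i\ge1}x_i=21/2$, Step 1 gives

$$\Lambda-\frac{21}2\le\sum_{\substack{i\ge1\\2\eta/5\le x_i<\eta}}(\eta-x_i)-\sum_{\substack{i\ge1\\x_i<2\eta/5}}x_i.$$

As $x_1\ge2\eta/5$, extending both sums to $i\in\mathbb Z$ only adds positive terms to the first sum. The right-hand side is thus at most

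$$J\eta-\sum_{i\in\mathbb Z:\ x_i<\eta}x_i,$$

where $J$ counts the terms in $[2\eta/5,\eta)$.

Because $(21/20)^{19}>5/2$, we have $J\le19$. The largest term below $\eta$ is at least $20\eta/21$, so the geometric sum is at least $20\eta$. Hence $\Lambda\le21/2$, which is the claimed bound on the gain $\Lambda/\Lambda_0$.

**Step 3: personal levels.** Let $\gamma=k^{1/(k+1)}<2$, and assign agent $i$ the level $\eta_i=\gamma x_i<1$. If everybody supplies her level, then $\Lambda=\gamma\Lambda_0$ and $c_i\eta_i^{k-1}=\Lambda^{-2}$.

Abstaining saves $\eta_i/\Lambda^2$ in privacy cost and raises the variance by at least that much. Supplying more has marginal cost at least $k/\Lambda^2$ and marginal benefit at most $1/\Lambda^2$. This profile is therefore an equilibrium, and its gain is $\gamma$. ∎
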